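# Sharp Conditions for Limit Points of Misspecified Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Kullback-Leibler minimizers constrain the long-run behavior of a misspecified Bayesian with an arbitrary prior. Each minimizer has a deterministic index. A limit action must be justified at every minimizer whose index exceeds one, while minimizers whose index is below one can be ignored. A lower bound $\Psi(\varepsilon)$ on the prior mass of $\varepsilon$-balls forces all limit actions to be uniform Berk-Nash equilibria if and only if $\int_0^1\Psi(\varepsilon)^{C\varepsilon}\,d\varepsilon/\varepsilon=\infty$ for every $C>0$. Under standard priors, uniformity is necessary whenever cumulative departures from the action are $o(\sqrt{t\log\log t})$, and this rate is sharp. The necessary conditions allow compact action sets and general outcomes.

Keywords: misspecified learning, uniform Berk-Nash equilibrium, law of the iterated logarithm

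## 1 Introduction

We study which actions a Bayesian agent can settle on when actions determine the data and all of the agent's models may be wrong. Theorem 1 of Fudenberg, Lanzani, and Strack (2021, henceforth FLS) shows that such an action is a *uniform Berk-Nash equilibrium*: each outcome distribution that best fits the action's data must be compatible with a belief that makes the action a best reply.

Their theorem assumes finitely many actions and outcomes, and it concerns play that is eventually constant. It also requires every $\varepsilon$-ball in the prior's support to have mass at least $\Psi(\varepsilon)$, where $\Psi(\varepsilon)^\varepsilon\to1$. We improve the theorem in three ways.

First, we drop the condition on prior mass and obtain a converse. We attach a deterministic *index* to each Kullback-Leibler (KL) minimizer. Theorem 1 shows that minimizers with index above one constrain limit actions and those with index below one do not. In identified problems this is a necessary and sufficient condition, apart from payoff ties and indices exactly equal to one.

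Second, we find the exact condition on prior mass that guarantees the conclusion of FLS. It is the integral test in the abstract. When the test fails, play can converge with probability one to an action that is not a uniform equilibrium.

Third, we measure how often play must leave such an action. Under the assumptions of FLS, the number of departures by period $t$ is infinitely often at least of order $\sqrt{t\log\log t}$, and no larger order is valid in general. This result and the integral test both follow from Theorem 2.

All results hold for every discount factor. The necessary conditions also cover a continuum of actions and unbounded outcomes.

### 1.1 Related Work

Berk (1966) shows that misspecified beliefs concentrate on the KL minimizers and may oscillate among them. Esponda and Pouzo (2016) define Berk-Nash equilibrium. Esponda, Pouzo, and Yamamoto (2021) study action frequencies, which do not register $o(t)$ departures, and Frick, Iijima, and Ishii (2023) give martingale criteria for convergence of beliefs.

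The closest paper is FLS. We use their idea that shifting the data by order $t^{-1/2}$ toward a minimizer makes the agent confident in it. Their Example 6 shows that some condition on the prior is needed, but does not locate the boundary. Fudenberg, Lanzani, and Strack (2023) develop the associated pathwise concentration bounds, extending Diaconis and Freedman (1990).

Jin (2026) refines FLS for analytic models with smooth priors. He shows that beliefs select among observationally equivalent parameters by their local learning coefficients, and his supplement treats general outcomes and several best-fitting distributions. We instead ask which best-fitting distributions recur under an arbitrary prior. Corollary 2 combines the two kinds of selection.

Our probabilistic methods come from the law of the iterated logarithm. They include series tests (Erdős, 1942), the limit ball of Strassen (1964), and the usual blocking and change-of-measure arguments. The index is analogous to the critical exponents of Einmahl and Li (2008), whose maximal inequality we use.

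## 2 The Model

### 2.1 Setup

**Actions and Outcomes.** The action set is a compact metric space $(A,d)$. If $A$ is finite, $d$ is the discrete metric. Action $a_t$ produces the outcome $y_t=F(a_t,\omega_t)$ in a measurable space $Y$, where $F$ is measurable and the shocks $\omega_t$ are i.i.d. with law $P$. We write $p_a^*$ for the law of $F(a,\omega)$.

**Beliefs.** The prior $\mu_0$ has compact support $\Theta$ in a Euclidean space, equipped with the sup norm. Model $\theta$ says that action $a$ has outcome distribution $p_{\theta,a}$ and expected payoff $v(a,\theta)$. We set $v(a,\nu)=\int v(a,\theta)\,d\nu$, and let
$$\ell(\theta,a,\omega)=\log\frac{dp_{\theta,a}}{dp^*_a}(F(a,\omega))$$
be a jointly measurable version of the log likelihood ratio.

**Assumption 1.**

(i) $p_{\theta,a}$ and $p_a^*$ are mutually absolutely continuous, and $v$ is continuous.

(ii) For each $a$ there is $L_a$ with $\mathbb E L_a^3<\infty$ such that $|\ell(\theta,a,\omega)|\le L_a(\omega)$ and $|\ell(\theta,a,\omega)-\ell(\theta',a,\omega)|\le L_a(\omega)|\theta-\theta'|$.

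(iii) The variable $\Gamma(a,a',\omega)=\max_\theta|\ell(\theta,a,\omega)-\ell(\theta,a',\omega)|$ satisfies $\mathbb E[\Gamma+\Gamma^2]\le C\,d(a,a')$ for some constant $C$.

We maintain this assumption throughout. It does not restrict how the prior distributes mass over $\Theta$. A prior is *comparable* to $\mu_0$ if it has a density with respect to $\mu_0$ that is bounded away from zero and infinity. The posterior after $t$ periods is $\mu_t$.

**Behavior.** The discount factor is $\beta\in[0,1)$. Let $\nu^{a,\omega}$ be the update of belief $\nu$ after action $a$ and outcome $F(a,\omega)$. The value function solves $V(\nu)=\max_aQ(\nu,a)$, where
$$Q(\nu,a)=(1-\beta)v(a,\nu)+\beta\,\mathbb E\Big[V(\nu^{a,\omega})\int e^{\ell(\theta,a,\omega)}d\nu(\theta)\Big].$$
An optimal policy chooses $a_{t+1}$ to maximize $Q(\mu_t,\cdot)$, with any rule for breaking ties.

### 2.2 Two Special Cases

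**Finite Problems.** FLS take $A$ and $Y$ to be finite and identify a model with its vector of outcome probabilities. They assume that every model has the true support. By compactness the positive probabilities are bounded away from zero, so Assumption 1 holds.

**Gaussian Problems.** Suppose $y=g^*(a)+\omega$ with $\omega$ standard normal, while model $\theta$ says that $y\sim N(g(\theta,a),1)$. Assumption 1 holds if $g$ and $g^*$ are Lipschitz and $v$ is continuous.

## 3 Limit Points under Arbitrary Priors

Fix an action $a$. It is a *limit action* if, under some optimal policy, there is positive probability that $a_t=a$ for all large $t$. We measure departures from $a$ by
$$D_t=\sum_{s\le t}d(a_s,a).$$
With finitely many actions, $D_t$ counts the periods in which another action was used.

Write $\ell_\theta=\ell(\theta,a,\cdot)$, and let $K(\theta)=\max_{\theta'}\mathbb E\ell_{\theta'}-\mathbb E\ell_\theta$ be the excess KL divergence. The *minimizers* are the elements of $\hat\Theta=\{K=0\}$. The *class* of $\theta$ is the closed set $\mathcal E(\theta)=\{\theta':p_{\theta',a}=p_{\theta,a}\}$.

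**Definition 1.**

(i) (FLS) Action $a$ is a *uniform Berk-Nash equilibrium* if, for each $\theta\in\hat\Theta$, it maximizes $v(\cdot,\nu)$ for some belief $\nu$ concentrated on $\mathcal E(\theta)$.

(ii) Action $a$ is *sustained at* $\theta$ if $V(\nu)=v(a,\nu)$ for some belief $\nu$ concentrated on $\mathcal E(\theta)$.

Part (ii) says that playing $a$ forever is optimal at $\nu$. Since $V(\nu)\ge v(a',\nu)$ for all $a'$, an action that is sustained at every minimizer is a uniform Berk-Nash equilibrium.

We next measure how unusual the data must be for the agent to believe in a given class. Let $L_0^2$ be the space of mean-zero, square-integrable functions of the shock. For $\varphi\in L^2_0$, put $T\varphi(\theta)=\mathbb E[\varphi\ell_\theta]$. For bounded measurable $g:\Theta\to\mathbb R$, define the belief
$$\mu[t,g](d\theta)\ \propto\ \exp\big(-tK(\theta)+\sqrt t\,g(\theta)\big)\,\mu_0(d\theta).$$
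Thus $\mu[t,T\varphi]$ is the posterior after $t$ uses of $a$ if the empirical distribution of the shocks is replaced by $(1+\varphi/\sqrt t)P$. The norm $\|\varphi\|_2$ is the size of this sampling error in standard deviations. With $\inf\emptyset=\infty$, let
$$r_t(U)=\inf\{\|\varphi\|_2:\ \varphi\in L^2_0,\ \mu[t,T\varphi](U)\ge1/2\}.$$
Finally, let $I_k=\{2^k,\dots,2^{k+1}-1\}$.

**Definition 2.** The *index* $\iota(\theta)\in[0,\infty]$ of a minimizer $\theta$ is the supremum of the $\lambda>0$ such that
$$\sum_k\max_{t\in I_k}\exp\big(-\lambda\,r_t(U)^2/2\big)=\infty\quad\text{for every open }U\supseteq\mathcal E(\theta).$$
The index is zero if there is no such $\lambda$.

The index does not depend on payoffs, the discount factor, or the policy.

**Theorem 1.**

(i) *Suppose $a$ is not sustained at some minimizer with index greater than one. Then, for every comparable prior and every optimal policy, $\limsup_tD_t/\sqrt t=\infty$ almost surely. In particular, $a$ is not a limit action.*

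(ii) *Suppose $A$ is finite and $a$ is the unique maximizer of $v(\cdot,\theta)$ at every minimizer with index at least one. Then for every $\kappa>0$ there is a comparable prior from which, under every optimal policy, $a$ is played in all periods with probability at least $1-\kappa$.*

A sampling error of $r$ standard deviations has probability roughly $e^{-r^2/2}$, and errors at widely separated scales are nearly independent. The Borel-Cantelli lemmas therefore suggest a threshold at $\lambda=1$. To make this exact, we show that a small additional push toward the minimizer outweighs all approximation errors. The same push outweighs the evidence gathered from other actions, and keeps beliefs near the minimizer long enough to force many departures.

The two parts immediately give a characterization.

**Corollary 1.** *Let $A$ be finite. Suppose each minimizer is alone in its class, none has index exactly one, and at none does $a$ tie for the best reply. Then $a$ is a limit action for some comparable prior if and only if it is a best reply to every minimizer with index greater than one.*

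Part (i) of the theorem has content for every prior.

**Proposition 1.** *Some minimizer has infinite index. Hence every limit action is sustained at some minimizer.*

The next example shows that the index can be computed where the conclusion of FLS begins to fail.

**Example 1** (A critical prior). The outcome is $0$ or $1$ with equal probability, whatever the agent does. Action $a$ pays the outcome, and the only other action pays $1/2$. The agent thinks the success probability $\theta$ is independent of the action and lies in $[1/8,1/4]\cup\{3/4\}$. The minimizers are $1/4$ and $3/4$, so $a$ is not a uniform Berk-Nash equilibrium.

Suppose the prior has an atom at $3/4$ and, for some $c>0$,
$$-\log\mu_0(\theta\le1/4,\ K\le\varepsilon)\sim c\,\varepsilon^{-1}\log\log(1/\varepsilon)\quad\text{as }\varepsilon\downarrow0 .$$
Let $U$ be a neighborhood of $1/4$ that excludes $3/4$. The integral $\int_Ue^{-tK}d\mu_0$ is within a factor $O(t)$ of $\sup_\varepsilon e^{-t\varepsilon}\mu_0(U\cap\{K\le\varepsilon\})$. Its logarithm is therefore $-(2+o(1))\sqrt{ct\log\log t}$.

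The function $T\varphi$ has Lipschitz constant $O(\|\varphi\|_2)$, and models away from the minimizers have exponentially small weight. So, uniformly over $\|\varphi\|_2=O(\sqrt{\log\log t})$, the log odds of $U$ under $\mu[t,T\varphi]$ are
$$\sqrt t\,\mathbb E[\varphi(\ell_{1/4}-\ell_{3/4})]-(2+o(1))\sqrt{ct\log\log t}.$$
Since $\ell_{1/4}-\ell_{3/4}=\pm\log3$ with equal probability, $r_t(U)^2\sim4c\log\log t/(\log3)^2$. Hence $\iota(1/4)=(\log3)^2/(2c)$. Action $a$ is a limit action for some comparable prior if $c>(\log3)^2/2$, and for none if $c<(\log3)^2/2$.

The sustaining belief can also be restricted within a class. The idea of the next result, including its use of a variance condition and the law of the iterated logarithm, is due to Jin (2026). Here neither analyticity nor a prior density is needed.

**Corollary 2.** *Let $A$ and $Y$ be finite and let $\iota(\theta)>1$. Suppose $\operatorname{Var}(\ell_{\theta'}-\ell_\theta)\le CK(\theta')$ for all $\theta'$ in an open set $U\supseteq\mathcal E(\theta)$. Call an open set $O\subseteq U$ thin if there are $\gamma'>\gamma>0$ such that, for all small $\varepsilon$,*
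$$\mu_0(O\cap\{K\le\varepsilon\})\le\varepsilon^{\gamma'}\quad\text{and}\quad\mu_0(U\cap\{K\le\varepsilon\})\ge\varepsilon^{\gamma}.$$
*If $a$ is a limit action, it is sustained at $\theta$ by a belief that gives every thin set probability zero.*

## 4 Necessary and Sufficient Conditions for Uniformity

Let $\Psi:(0,1]\to(0,1]$ be nondecreasing. A problem is *$\Psi$-thick* if there is $c>0$ such that $\mu_0(B_\varepsilon(\theta))\ge c\Psi(\varepsilon)$ for all $\theta\in\Theta$ and $\varepsilon\in(0,1]$. Here $B_\varepsilon(\theta)$ is the ball of radius $\varepsilon$ around $\theta$. Define
$$\psi(t)=\inf_{0<\varepsilon\le1}\{t\varepsilon-\log\Psi(\varepsilon)\}.$$
This function is nondecreasing and $o(t)$. Up to a constant, it bounds the log-likelihood handicap that a sparse prior can impose on a minimizer.

**Theorem 2.** *Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing, and consider the condition*
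$$\sum_k\exp\Big(-C\,\frac{(\psi(2^k)+h(2^k))^2}{2^k}\Big)=\infty\quad\text{for every }C>0.\tag{1}$$

(i) *Suppose (1) holds and the problem is $\Psi$-thick. If $D_t=O(1+h(t))$ with positive probability under some optimal policy, then $a$ is sustained at every minimizer. It is therefore a uniform Berk-Nash equilibrium.*

(ii) *Suppose (1) fails. Then there is a $\Psi$-thick problem with two actions and two outcomes in which $a$ is not a uniform Berk-Nash equilibrium, yet $D_t\le h(t)+O(1)$ almost surely, for every discount factor and every optimal policy.*

A sparse prior and evidence from other actions can both suppress an unfavorable minimizer. Condition (1) says exactly when sampling noise is sure to overcome their sum.

### 4.1 The Integral Test

**Corollary 3.** *Every limit action of every $\Psi$-thick problem is a uniform Berk-Nash equilibrium if and only if*
$$\int_0^1\Psi(\varepsilon)^{C\varepsilon}\,\frac{d\varepsilon}{\varepsilon}=\infty\quad\text{for every }C>0.\tag{2}$$

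FLS assume that $\Psi(x/n)e^n\to\infty$ for every $x>0$. We may take $\Psi(\varepsilon)=\inf_\theta\mu_0(B_\varepsilon(\theta))$, which is monotone, and their condition then says that $\Psi(\varepsilon)^\varepsilon\to1$. This implies (2), so Corollary 3 contains their theorem.

For comparison, suppose $\Psi(\varepsilon)=\exp(-\varepsilon^{-1}(\log\log(1/\varepsilon))^\gamma)$ for small $\varepsilon$. Their condition holds exactly when $\gamma<0$, whereas (2) holds exactly when $\gamma<1$.

### 4.2 The Number of Departures

**Corollary 4.** *Suppose the problem is $\Psi$-thick with $-\varepsilon\log\Psi(\varepsilon)=o(\log\log(1/\varepsilon))$, as it is under the assumptions of FLS. If $a$ is not a uniform Berk-Nash equilibrium, then under every optimal policy*
$$\limsup_{t\to\infty}\frac{D_t}{\sqrt{t\log\log t}}>0\quad\text{almost surely}.$$
*There is such a problem, with a three-point prior, in which this upper limit is almost surely finite.*

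With a continuum of actions, the corollary shows that any action approached at rate $d(a_t,a)=o(\sqrt{\log\log t/t})$ with positive probability is a uniform Berk-Nash equilibrium.

## 5 Concluding Remarks

**Boundary Cases.** Theorem 2 is a complete dichotomy. Theorem 1 leaves open payoff ties and indices equal to one. When a class contains several models, it also leaves a gap between optimality at some belief on the class and strict optimality at all of its models.

**Initial Beliefs.** Theorem 1(ii) concerns some comparable prior. It cannot be stated for every prior, since a given prior may lead the agent never to try $a$.

## A Appendix

### A.1 Preliminary Lemmas

Write $L=L_a$ and $X_i(\theta)=\ell_\theta(\omega_i)-\mathbb E\ell_\theta$, a random element of $C(\Theta)$. Let $S_t=\sum_{i\le t}X_i$ and $G_t=S_t/\sqrt t$. Starting from $\mu_0$, the posterior under constant play of $a$ is $\mu[t,G_t]$. The uniform law of large numbers gives $\|G_t\|_\infty=o(\sqrt t)$ almost surely.

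We use three standard facts.

**(F1)** There is $C_0$ such that, if the shocks are i.i.d. with any law $P'\le2P$, then $\mathbb E'\|S_n-\mathbb E'S_n\|_\infty\le C_0\sqrt n$ for all $n$. This is the bracketing maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

**(F2)** For each $\kappa>0$ there is a finite set $\Phi_\kappa$ of bounded functions in the unit ball of $L_0^2$ such that every $\varphi$ in that ball satisfies $\|T\varphi-T\xi\|_\infty\le\kappa$ for some $\xi\in\Phi_\kappa$. Indeed, $T$ maps the ball continuously onto a bounded equi-Lipschitz set, which is totally bounded, and bounded functions are dense in the ball.

**(F3)** Let $Z_i$ be i.i.d. and mean zero in a separable Banach space, with $\mathbb E\|Z_1\|^3<\infty$. Suppose $\mathbb Ef(Z_1)^2\le1$ for every $f$ in the dual unit ball. Then for all $\gamma,z>0$,
$$\mathbb P\Big[\max_{t\le n}\Big\|\sum_{i\le t}Z_i\Big\|\ge2\,\mathbb E\Big\|\sum_{i\le n}Z_i\Big\|+z\Big]\le e^{-z^2/((2+\gamma)n)}+C_\gamma\frac{n\,\mathbb E\|Z_1\|^3}{z^3}.$$
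See Einmahl and Li (2008, Theorem 4 of the arXiv version).

**Lemma 1.**

(i) *$V$ and $Q$ are continuous.*

(ii) *If $\nu$ is concentrated on one class, then $a$ is optimal at $\nu$ if and only if $V(\nu)=v(a,\nu)$.*

(iii) *Let $A$ be finite, and let $\nu$ be concentrated on models at which $a$ uniquely maximizes $v(\cdot,\theta)$. Then $a$ is the only optimal action on a neighborhood of $\nu$.*

*Proof.* (i) Let $(\nu_n,a_n)\to(\nu,a')$. By Assumption 1(iii), every subsequence has a further subsequence along which $\Gamma(a_n,a',\omega)\to0$ almost surely. Along it, the updated beliefs and the weights $\int e^{\ell}d\nu_n$ converge almost surely. The weights and their limit have mean one, so they converge in $L^1$ by Scheffé's lemma. Thus $Q$ is continuous whenever $V$ is. The Bellman operator therefore preserves continuity, and it is a contraction.

(ii) Here $\nu^{a,\omega}=\nu$ almost surely, so $Q(\nu,a)=(1-\beta)v(a,\nu)+\beta V(\nu)$.

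(iii) Bound continuation values by the full-information payoff. For $a'\ne a$, this gives
$$Q(\nu,a')\le(1-\beta)v(a',\nu)+\beta v(a,\nu)<v(a,\nu)\le V(\nu).$$
Now apply (i). ∎

For every $\delta>0$, comparing $\{K>\delta\}$ with $\{K<\delta/2\}$ gives
$$\mu[t,g](K>\delta)\le c_\delta\,e^{-\delta t/2+2\sqrt t\|g\|_\infty},\qquad c_\delta=1/\mu_0(K<\delta/2)<\infty.\tag{3}$$
The next lemma provides the push toward a minimizer.

**Lemma 2.** *Let $\theta_0\in\hat\Theta$ and let $U\supseteq\mathcal E(\theta_0)$ be open. There are a bounded $\varphi_0\in L_0^2$, an open set $U'$ with $\mathcal E(\theta_0)\subseteq U'\subseteq U$, and $\delta>0$ with the following property. Whenever $x\ge0$ and $\|g'-g-xT\varphi_0\|_\infty\le x/3$,*
$$\mu[t,g'](\Theta\setminus U)\le\frac{e^{-x\sqrt t/3}}{\mu[t,g](U')}+c_\delta\,e^{-\delta t/2+2\sqrt t\|g'\|_\infty}.\tag{4}$$

*Proof.* Assume $U\neq\Theta$, since otherwise the claim is trivial. The Hellinger affinity $\mathbb E\,e^{(\ell_{\theta_0}+\ell_\theta)/2}$ is continuous in $\theta$ by Scheffé's lemma, and it is below one outside $\mathcal E(\theta_0)$. Its maximum $\rho$ over $\Theta\setminus U$ is therefore below one.

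Let $w=\min(e^{\ell_{\theta_0}},M)$, with $M$ so large that $3\delta:=2(\mathbb Ew-\rho)>0$. Since $z\ge2(1-e^{-z/2})$ for all real $z$, every $\theta\notin U$ satisfies
$$\mathbb E[w(\ell_{\theta_0}-\ell_\theta)]\ge2\mathbb Ew-2\mathbb E\,e^{(\ell_{\theta_0}+\ell_\theta)/2}\ge3\delta.$$
Put $\varphi_0=(w-\mathbb Ew)/\delta$. If $\theta\notin U$ and $K(\theta)\le\delta$, then
$$T\varphi_0(\theta_0)-T\varphi_0(\theta)\ge\big(3\delta-K(\theta)\,\mathbb Ew\big)/\delta\ge2.$$

Let $U'=\{\theta\in U:T\varphi_0(\theta)>T\varphi_0(\theta_0)-1\}$. Every value of $g'-g$ on $U'$ exceeds every value on $\{K\le\delta\}\setminus U$ by at least $x-2x/3=x/3$. The density of $\mu[t,g']$ with respect to $\mu[t,g]$ is proportional to $e^{\sqrt t(g'-g)}$. Hence the first term of (4) bounds the mass of $\{K\le\delta\}\setminus U$. By (3), the second term bounds the mass of $\{K>\delta\}$. ∎

### A.2 Recurrence and Transience of Beliefs

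Let $b_t\ge1$ be a deterministic sequence. Say that a minimizer $\theta_0$ is *$b$-recurrent* if there is $\lambda>1$ such that
$$\sum_k\max_{t\in I_k}\exp\big(-\lambda r_t(U)^2/2-Cb_t^2\big)=\infty\tag{5}$$
for every $C>0$ and every open $U\supseteq\mathcal E(\theta_0)$. For $b_t\equiv1$, this means that $\iota(\theta_0)>1$.

**Proposition 2.** *Let $\theta_0$ be $b$-recurrent, let $U\supseteq\mathcal E(\theta_0)$ be open, and let $R>0$. Almost surely there is a sequence of times $t\to\infty$ along which $b_t=O(\sqrt{\log\log t})$ and*
$$\inf_{\|e\|_\infty\le Rb_t}\mu[t,G_t+e](U)\to1 .$$

*Proof.* Take $\varphi_0$ and $U'$ from Lemma 2. Let $\kappa\in(0,1)$ be small enough that
$$(1+\kappa)^2(1+3\kappa\|\varphi_0\|_2)^2\le\lambda(1-\kappa)^2,\tag{6}$$
and put $M=C_0/\kappa$. Let $C$ be a large constant, specified in Step 2, that depends only on $\kappa$, $R$, $M$, and $\varphi_0$.

*Step 1: Choosing the times.* Apply (5) to $U'$ and pick a maximizing time in each $I_k$. Discard the terms smaller than $k^{-2}$. Choose $j$ with $2^{1-j}\le\kappa$, and keep one residue class of $k$ modulo $j$ on which the series still diverges.

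This gives times $t_n$ with $t_{n-1}\le\kappa t_n$. Abbreviate $r_n=r_{t_n}(U')$ and $b_n=b_{t_n}$. Then
$$\sum_n e^{-\lambda r_n^2/2-Cb_n^2}=\infty,\qquad r_n+b_n=O(\sqrt{\log\log t_n}).$$

Let $s_n=r_n+1$. Choose $\varphi_n$ with $\|\varphi_n\|_2\le s_n$ and $\mu[t_n,T\varphi_n](U')\ge1/2$. By (F2), choose $\xi_n\in\Phi_\kappa$ with $\|T\varphi_n-s_nT\xi_n\|_\infty\le\kappa s_n$. Set
$$x_n=3\big(\kappa s_n+(R+2M)b_n\big),\qquad\chi_n=s_n\xi_n+x_n\varphi_0 .$$
There is $C_1$, depending only on $\kappa$, $R$, $M$, and $\varphi_0$, such that
$$\|\chi_n\|_2\le(1+3\kappa\|\varphi_0\|_2)r_n+C_1b_n.\tag{7}$$

*Step 2: A change of measure.* Define the events
$$E_n=\{\|S_{t_n}-S_{t_{n-1}}-\sqrt{t_n}\,T\chi_n\|_\infty\le M\sqrt{t_n}\},\qquad E_n'=\{\|S_{t_{n-1}}\|_\infty\le M\sqrt{t_n}\}.$$
By (F1) and Markov's inequality, $\mathbb P[E_n']\ge1-\kappa$.

Let $m_n=t_n-t_{n-1}$ and $z_n=\sqrt{t_n}\,\chi_n/m_n$. Then $\sup|z_n|\to0$. For large $n$, $P_n=(1+z_n)P$ is thus a probability law bounded by $2P$, and $\mathrm{KL}(P_n\|P)\le(1+\kappa)\|z_n\|_2^2/2$.

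If the shocks in periods $t_{n-1}+1,\dots,t_n$ have law $P_n$, then $S_{t_n}-S_{t_{n-1}}$ has mean $\sqrt{t_n}\,T\chi_n$. By (F1), $E_n$ then has probability at least $1-\kappa$.

For any two laws and any event, the data-processing inequality gives $\mathbb P'[E]\log(1/\mathbb P[E])\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2$. Since $m_n\ge(1-\kappa)t_n$, we obtain
$$\log\frac1{\mathbb P[E_n]}\le\frac{(1+\kappa)\|\chi_n\|_2^2}{2(1-\kappa)^2}+\frac{\log2}{1-\kappa}\le\frac{\lambda r_n^2}2+Cb_n^2 .$$
The last step uses (6), (7), and $(u+u')^2\le(1+\kappa)u^2+(1+1/\kappa)u'^2$. It determines $C$ without reference to the chosen times.

*Step 3: Infinitely many successes.* The $E_n$ are independent and their probabilities have infinite sum, so almost surely infinitely many occur. Also, $E_n'$ is independent of $(E_n,E_{n+1},\dots)$. Decomposing by the last $n\in[N,N']$ at which $E_n$ occurs gives
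$$\mathbb P\Big[\bigcup_{n=N}^{N'}(E_n\cap E_n')\Big]\ge(1-\kappa)\,\mathbb P\Big[\bigcup_{n=N}^{N'}E_n\Big].$$
Hence $E_n\cap E'_n$ occurs infinitely often with probability at least $1-\kappa$.

On $E_n\cap E_n'$, every $e$ with $\|e\|_\infty\le Rb_n$ satisfies
$$\|G_{t_n}+e-T\varphi_n-x_nT\varphi_0\|_\infty\le2M+Rb_n+\kappa s_n\le x_n/3.$$
Moreover, $\|G_{t_n}+e\|_\infty=O(\sqrt{\log\log t_n})$. Applying (4) with $g=T\varphi_n$ shows that $\mu[t_n,G_{t_n}+e](\Theta\setminus U)\to0$ along these $n$, uniformly in $e$. Since $\kappa$ can be arbitrarily small, the conclusion holds almost surely. ∎

**Proposition 3.** *Suppose $\theta_0$ is $b$-recurrent and $a$ is not sustained at $\theta_0$. Then, for every comparable prior and every optimal policy, $\limsup_tD_t/(b_t\sqrt t)=\infty$ almost surely.*

*Proof.* There are an open $U\supseteq\mathcal E(\theta_0)$ and $\eta>0$ such that, whenever $\nu(U)\ge1-\eta$, every optimal action is at distance at least $\eta$ from $a$. Otherwise compactness and Lemma 1(i) would make $a$ optimal at a belief concentrated on $\mathcal E(\theta_0)$, and Lemma 1(ii) would show that it is sustained there.

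We need two bounds. First, almost surely,
$$\sum_{i\le t}\Gamma(a,a_i,\omega_i)=O(1+D_t).\tag{8}$$
By Assumption 1(iii), the compensator of this sum and the predictable variation of its martingale part are both at most $CD_t$. A square-integrable martingale converges where its predictable variation stays bounded, and is of smaller order than that variation elsewhere (Williams, 1991, Sections 12.13–12.14). This proves (8).

Second, fix an integer $J\ge1$ and put $m_t=\lceil Jb_t\sqrt t\rceil$. Almost surely, for all large $t$ with $m_t\le t$,
$$\sum_{t-m_t<i\le t}L(\omega_i)\le(2\mathbb EL+1)m_t.\tag{9}$$
Indeed, $\mathbb EL^3<\infty$ implies that eventually $\max_{i\le t}L(\omega_i)\le t^{1/3}$. Truncate $L$ at $t^{1/3}$ and use $e^x\le1+2x$ on $[0,1]$. The exponential Markov inequality bounds the probability that the truncated sum violates (9) by $e^{-m_tt^{-1/3}}\le e^{-t^{1/6}}$, which is summable.

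Now work on the event that $D_t=O(b_t\sqrt t)$, and let $t-m_t\le s<t$. Up to normalization, the log density of the actual posterior $\mu_s$ with respect to $\mu_0$ differs from $\sum_{i\le t}\ell_\theta(\omega_i)$ by at most a constant plus the left sides of (8) and (9). Hence there is a random integer $R$ such that, for all large $t$ with $m_t\le t$ and all these $s$,
$$\mu_s=\mu[t,G_t+e]\quad\text{for some }e\text{ with }\|e\|_\infty\le Rb_t.$$

Proposition 2 holds simultaneously for all integers $R$, and $m_t=o(t)$ along the times it provides. So for infinitely many $t$, all $m_t$ of these beliefs give $U$ probability at least $1-\eta$. For those $t$, we have $D_t\ge\eta Jb_t\sqrt t$. Since $J$ is arbitrary, the event $D_t=O(b_t\sqrt t)$ is null. ∎

**Proposition 4.** *If $\iota(\theta_0)<1$, there is an open $U'\supseteq\mathcal E(\theta_0)$ such that $\mu[t,G_t](U')\to0$ almost surely.*

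*Proof.* Choose $\lambda\in(0,1)$ and $U$ for which the series in Definition 2 converges. Let $s_k=\min\{k,\min_{t\in I_k}r_t(U)\}$. Then $\sum_ke^{-\lambda s_k^2/2}<\infty$, and so $s_k\to\infty$. Take $\varphi_0$ and $U'$ from Lemma 2. Choose $\alpha\in(\sqrt\lambda,1)$ and $\varepsilon>0$ with $\alpha(1+3\varepsilon\|\varphi_0\|_2)<1$.

Let $\|\cdot\|_*$ be the Minkowski functional on $C(\Theta)$ of
$$\{T\varphi+e:\ \varphi\in L_0^2,\ \|\varphi\|_2\le1,\ e\in C(\Theta),\ \|e\|_\infty\le\varepsilon\}.$$
This is a norm equivalent to the sup norm, and (F1) gives $\mathbb E\|S_n\|_*\le C_0\sqrt n/\varepsilon$. If $f$ is in its dual unit ball, then $|\mathbb E[\varphi f(X_1)]|=|f(T\varphi)|\le1$ for all $\varphi$ in the unit ball of $L^2_0$. Thus $\mathbb Ef(X_1)^2\le1$, and (F3) applies.

Choose $\gamma>0$ with $2\alpha^2\ge\lambda(2+\gamma)(1+\gamma)^2$. Partition each $I_k$ into a bounded number of intervals $[n',n]$ with $n\le(1+\gamma)n'$. If $\|G_t\|_*\ge\alpha s_k$ somewhere in such an interval, then for large $k$,
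$$\max_{t\le n}\|S_t\|_*\ge\alpha s_k\sqrt{\frac n{1+\gamma}}\ge2\,\mathbb E\|S_n\|_*+\frac{\alpha s_k\sqrt n}{1+\gamma}.$$
By (F3), this has probability at most $e^{-\lambda s_k^2/2}+O(2^{-k/2})$, which is summable. So almost surely, for all large $k$ and all $t\in I_k$, we can write
$$G_t=T\varphi_t+e_t,\qquad\|\varphi_t\|_2\le\alpha s_k,\qquad\|e_t\|_\infty\le\varepsilon\alpha s_k.$$

Put $x=3\varepsilon\alpha s_k$ and $\varphi'=\varphi_t+x\varphi_0$. Then $\|\varphi'\|_2<s_k\le r_t(U)$, so $\mu[t,T\varphi'](\Theta\setminus U)>1/2$. Apply (4) with $g=G_t$ and $g'=T\varphi'$. Its second term tends to zero because $\|g'\|_\infty=O(\log t)$. Therefore $\mu[t,G_t](U')\le3e^{-x\sqrt t/3}$ for large $t$, and this tends to zero. ∎

### A.3 Proofs of the Main Results

**Proof of Theorem 1.** Part (i) is Proposition 3 with $b_t\equiv1$.

For (ii), the minimizers at which $a$ is not the unique best reply form a compact set, and each has index below one. Cover this set by finitely many of the sets $U'$ from Proposition 4. That proposition and (3) imply that, almost surely, every weak limit point of $\mu[t,G_t]$ is concentrated on minimizers at which $a$ is the unique best reply. By Lemma 1(iii) and compactness, $a$ is the only optimal action at $\mu[t,G_t]$ for all large $t$.

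Choose $\tau$ so that this holds for all $t\ge\tau$ with probability greater than $1-\kappa$. By Fubini's theorem, it has conditional probability greater than $1-\kappa$ given some realization of $(\omega_1,\dots,\omega_\tau)$. Use the corresponding belief $\mu[\tau,G_\tau]$ as the prior. Its density is positive and continuous, so it is comparable to $\mu_0$. ∎

**Proof of Proposition 1.** Take $t_n\to\infty$ with $\mu[t_n,0]\to\nu$, and let $\theta_0\in\operatorname{supp}\nu$. By (3), $\theta_0\in\hat\Theta$. Given an open $U\supseteq\mathcal E(\theta_0)$, apply (4) with $g=0$, $x=1$, and $g'=T\varphi_0$. Since $\liminf_n\mu[t_n,0](U')\ge\nu(U')>0$, we get $r_{t_n}(U)\le\|\varphi_0\|_2$ for large $n$. The series in Definition 2 thus diverges for every $\lambda$. The second claim follows from Theorem 1(i). ∎

**Proof of Corollary 2.** Apply the law of the iterated logarithm to the finitely many outcome counts under $a$. Together with the Cauchy-Schwarz inequality and the variance condition, it gives, almost surely and uniformly in $\theta'\in U$,
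$$|S_t(\theta')-S_t(\theta)|\le O(\sqrt{t\log\log t})\sqrt{K(\theta')}\le tK(\theta')/2+O(\log\log t).$$
Hence every thin set $O$ satisfies
$$\mu[t,G_t](O)\le(\log t)^{O(1)}\frac{\int_Oe^{-tK/2}d\mu_0}{\int_Ue^{-3tK/2}d\mu_0}\le(\log t)^{O(1)}\,t^{\gamma-\gamma'}\to0.$$

When play is eventually $a$, we have $\mu_t=\mu[t,G_t+e_t]$ with $\sqrt t\,\|e_t\|_\infty$ bounded, so $\mu_t(O)\to0$ as well. Apply Proposition 2 to a shrinking sequence of neighborhoods of $\mathcal E(\theta)$. This yields a limit point $\nu$ of $\mu_t$ that is concentrated on $\mathcal E(\theta)$. It vanishes on thin sets because they are open, and it sustains $a$ by Lemma 1. ∎

**Proof of Theorem 2(i).** Fix a minimizer $\theta_0$ and an open $U\supseteq\mathcal E(\theta_0)$, and take $\varphi_0$ and $U'$ from Lemma 2. The function $K$ is Lipschitz with constant $\bar L=\max\{1,\mathbb EL\}$. So for all $\varepsilon$ below some $\varepsilon_0>0$,
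$$\mu[t,0](U')\ge\int_{U'}e^{-tK}d\mu_0\ge c\,\Psi(\varepsilon)e^{-\bar Lt\varepsilon}.$$
Since $\psi(t)=o(t)$, for large $t$ the infimum defining $\psi(t)$ can be restricted to $\varepsilon<\varepsilon_0$. Thus $\mu[t,0](U')\ge ce^{-\bar L\psi(t)}$.

Apply (4) with $g=0$, $g'=xT\varphi_0$, and $x=3(1+\bar L\psi(t)/\sqrt t)=o(\sqrt t)$. Both terms tend to zero, so
$$r_t(U)=O\big(1+\psi(t)/\sqrt t\big).$$
Let $b_t=1+h(t)/\sqrt t$. Evaluating the terms of (5) at $t=2^k$ and using (1) shows that $\theta_0$ is $b$-recurrent. By Proposition 3, $a$ is sustained at $\theta_0$. ∎

**Proof of Theorem 2(ii).** Let $H=\psi+h$, and let $C$ make the series in (1) converge. Choose $\delta=2^{2-i}$, with $i\ge5$ an integer so large that $1600C\delta\le1$.

*Step 1: The problem.* The actions are $a$ and $a'$, and $Y=\{0,1\}$. Action $a$ pays $y$, and $a'$ pays $1/2$. A model is the pair of success probabilities under $a$ and $a'$. The truth is $(1/2,3/4)$.

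For $n\ge0$, let $\varepsilon_n=\sup\{\varepsilon\in(0,1]:\Psi(\varepsilon)\le2^{-n}\}$, with $\sup\emptyset=0$. Then $\varepsilon_n\downarrow0$. The prior puts mass $1/2$ on $\theta^+$ and mass $2^{-n-2}$ on $\theta^n$, adding the masses of coincident points, where
$$\theta^+=(\tfrac12+\delta,\ \tfrac34),\qquad\theta^n=(\tfrac12-\delta-\varepsilon_n/8,\ \tfrac14).$$
The support also contains $\theta^\infty=(1/2-\delta,1/4)$. This model is a minimizer for $a$, is alone in its class, and makes $a'$ strictly better. So $a$ is not a uniform Berk-Nash equilibrium.

Given $\varepsilon$, let $m$ be the largest integer with $\Psi(\varepsilon)\le2^{-m}$. Then $\varepsilon_{m+1}\le\varepsilon$. For every $n\le\infty$, the ball $B_\varepsilon(\theta^n)$ contains $\theta^{\min(n,m+1)}$, whose mass is at least $2^{-m-3}\ge\Psi(\varepsilon)/8$. Hence the problem is $\Psi$-thick.

The definition of $\varepsilon_n$ also gives $\psi(s)\le s\varepsilon_n+n\log2-\log\Psi(1)$. Consequently, for a constant $c$ and all $s\ge0$,
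$$\sum_n2^{-n}e^{-s\varepsilon_n}\le\sum_n2^{-n/2}\big(2^{-n}e^{-s\varepsilon_n}\big)^{1/2}\le c\,e^{-\psi(s)/2}.\tag{10}$$

*Step 2: Posterior odds.* Represent the successive outcomes of each action by an infinite i.i.d. sequence. This does not change the law of play. Let $W_N$ be failures minus successes in the first $N$ uses of $a$. Let $W'_D$ be successes minus failures in the first $D$ uses of $a'$.

The likelihood ratio of $\theta^\infty$ to $\theta^+$ is $e^{\sigma W_N}3^{-W'_D}$, where $\sigma=\log\frac{1+2\delta}{1-2\delta}\le5\delta$.

Almost surely, for large $N$ the success frequency $f$ under $a$ is at least $1/2-\delta/2$. The derivative of $f\log z+(1-f)\log(1-z)$ is then at least $2\delta$ for $z\le1/2-\delta$. So the likelihood ratio of $\theta^n$ to $\theta^\infty$ is at most $e^{-\delta N\varepsilon_n/4}$. By (10), for all $N$ and $D$ the log odds against $\theta^+$ are at most
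$$O(1)+\sigma W_N-\tfrac12\psi(\delta N/4)-W'_D\log3,\tag{11}$$
where $O(1)$ is an almost surely finite random constant.

*Step 3: Departures.* If $N\in I_{k+i}$, then $\delta N/4\ge2^k$. Hoeffding's maximal inequality gives
$$\mathbb P\Big[\max_{N\le2^{k+i+1}}W_N\ge\frac{H(2^k)}{10\delta}\Big]\le\exp\Big(-\frac{H(2^k)^2}{1600\,\delta\,2^k}\Big),$$
which is summable by the choice of $\delta$. Thus almost surely $\sigma W_N\le H(\delta N/4)/2$ for large $N$. The strong law of large numbers gives $W'_D\log3\ge D/2-O(1)$. So in period $t$, expression (11) is at most $O(1)+(h(t)-D_t)/2$.

By Lemma 1(iii), $a$ is the only optimal action when the log odds against $\theta^+$ are below some constant. Therefore $a_{t+1}=a'$ requires $D_t\le h(t)+O(1)$. Since $h$ is nondecreasing, considering the most recent use of $a'$ gives this bound for all $t$. ∎

**Proof of Corollary 3.** By Theorem 2, it suffices to show that (2) is equivalent to (1) with $h=0$.

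Put $u_j=-2^{-j}\log\Psi(2^{-j})$ for $j\ge0$. For $\varepsilon\in[2^{-j-1},2^{-j}]$, we have $u_j/2\le-\varepsilon\log\Psi(\varepsilon)\le2u_{j+1}$. So (2) says that $\sum_je^{-Cu_j}=\infty$ for every $C$.

Put $x_k=\psi(2^k)^2/2^k$ and
$$x(j,k)=2^{k-2j}+2u_j+2^{2j-k}u_j^2.$$
Rounding $\varepsilon$ up to a power of $1/2$ gives $\frac14\inf_jx(j,k)\le x_k\le\inf_jx(j,k)$.

If $u_j$ has a bounded subsequence, then so does $x_k$, because $x_{2j}\le(1+u_j)^2$. Both series then diverge for every $C$. So assume $u_j\to\infty$.

Suppose $\sum_je^{-Cu_j}<\infty$. When $u_j\ge1$, we have $x(j,k)\ge2^{|k-2j|}+u_j$. For each of the finitely many other $j$, the sum $\sum_ke^{-Cx(j,k)}$ is finite. Hence
$$\sum_ke^{-4Cx_k}\le\sum_{j,k}e^{-Cx(j,k)}<\infty.$$

Conversely, suppose $\sum_ke^{-Cx_k}<\infty$. When $u_j\ge1$, let $i=\lceil\log_2u_j\rceil$ and $k=2j+i$. Then $x_k\le5u_j$ and $u_j\ge2^{i-1}$. Since $(k,i)$ determines $j$,
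$$\sum_{j:\,u_j\ge1}e^{-(5C+1)u_j}\le\sum_ke^{-Cx_k}\sum_{i\ge0}e^{-2^{i-1}}<\infty.\qquad∎$$

**Proof of Corollary 4.** Taking $\varepsilon=\eta\sqrt{\log\log t/t}$, with $\eta>0$ arbitrary, shows that $\psi(t)=o(\sqrt{t\log\log t})$.

Suppose $D_t/\sqrt{t\log\log t}\to0$ with positive probability. By Egorov's theorem, the convergence is uniform on an event of positive probability. Let $h(t)$ be the supremum of $D_{\lfloor t\rfloor}$ on that event. Then $h$ is nondecreasing and $h(t)=o(\sqrt{t\log\log t})$. The terms of (1) are $k^{-o(1)}$, so Theorem 2(i) makes $a$ a uniform Berk-Nash equilibrium, a contradiction.

For sharpness, take $\Psi\equiv1$ and $h(t)=\sqrt{t\log\log(t+3)}$. The series in (1) converges for $C=2$. The prior constructed for Theorem 2(ii) then has support $\{\theta^+,\theta^0,\theta^\infty\}$. ∎
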